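\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\Hi}{\mathbb H}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{openquest}{Question}

\begin{document}

\title{\bf Harmonic measure and the optimal estimation of autocovariance operators of Hilbert space-valued linear processes}
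\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study Hilbert space-valued linear processes whose long-range dependence is governed by an unknown self-adjoint operator with spectrum in a closed set $K$. When $d=\max K$ lies between $1/4$ and $1/2$, the sample autocovariance operators converge at the Rosenblatt rate $N^{-(1-2d)}$ in the worst case. We show that this rate is never optimal and determine the minimax exponent for every $K$. It is one half of the probability that planar Brownian motion started at $1-d$ reaches the line $\Re z=1/2+d$ before hitting $K$. In particular, the parametric exponent $1/2$ is attainable if and only if $K$ has zero logarithmic capacity. A single estimator attains the optimal exponent for all $K$ at once. It requires only a fourth moment, and no eigenvalue decay or commutativity. The same exponent governs the leading functional principal component. If only an upper bound $d$ on the spectrum is imposed, the exponent is $\frac2\pi\arcsin\sqrt{1-2d}$, and explicit linear combinations of sample autocovariances come arbitrarily close to it even under an unknown short-memory filter.
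\end{abstract}

\section{Introduction}

This paper determines how accurately the autocovariance operators of a long-range dependent linear process in a Hilbert space can be estimated. Let $\Hi$ be a real, separable, infinite-dimensional Hilbert space, and let
\begin{equation}\label{eq:model}
X_n=\sum_{j=0}^\infty (j+1)^{T-I}\varepsilon_{n-j},\qquad n\in\ZZ .
\end{equation}
The innovations $\varepsilon_n$ are centered and i.i.d.\ in $\Hi$. The \emph{memory operator} $T$ is bounded and self-adjoint, and its spectrum lies in a closed set $K\subset\RR$ with $d\doteq\max K<\frac12$. Both $T$ and the law of $\varepsilon_0$ are unknown. From $X_1,\dots,X_N$ we wish to estimate
\[
\Gamma_h\doteq\EE(X_h\otimes X_0).
\]

Processes of this form were studied by \citet{CR14} and \citet{D18}, who obtained the limits of their partial sums. The sample autocovariance operators were treated by \citet{DZ25}, extending the short-memory theorem of \citet{Mas02} and the scalar results of \citet{HK08}. They found two regimes. For $d<\frac14$ there is a central limit theorem at the rate $N^{-1/2}$. For spectra in $(\frac14,\frac12)$, an operator normalization leads to a Hilbert space-valued Rosenblatt law. In the second regime the error can be as large as $N^{-(1-2d)}$, which is $N^{-0.1}$ for $d=0.45$.

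It is natural to ask whether this slow rate is a feature of the problem or of the estimator. For a parametric scalar model it is a feature of the estimator, since Whittle's method is $\sqrt N$-consistent \citep{FT86,GS90}. In \eqref{eq:model}, however, $T$ may have a continuum of memory parameters, and its spectral subspaces are unknown. The innovation covariance need not commute with $T$, and it has no bounded inverse.

We show that the answer depends on the whole set $K$, through its harmonic measure. For $d\in(\frac14,\frac12)$, put
\begin{equation}\label{eq:alpha}
\begin{split}
\omega(K)&\doteq\PP\big(\text{planar Brownian motion from $1-d$ hits $K$ before }\{\Re z=\tfrac12+d\}\big),\\
\alpha(K)&\doteq\tfrac12\big(1-\omega(K)\big).
\end{split}
\end{equation}
For $d\le\frac14$, put $\alpha(K)\doteq\frac12$. Our main result is that the minimax rate for $\Gamma_h$ is $N^{-\alpha(K)+o(1)}$, and that this rate can be attained without knowing $K$ or $d$. For $d>\frac14$ one has
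\[
1-2d\;<\;\frac2\pi\arcsin\sqrt{1-2d}\;\le\;\alpha(K)\;\le\;\frac12 .
\]
Thus the sample autocovariance operator always loses a power of $N$ in the second regime. The last inequality is an equality exactly when $K$ has zero logarithmic capacity. Countably many memory parameters therefore cost nothing in the exponent, whereas an interval of them, however short, costs a power of $N$.

Earlier statistical work on long-memory functional time series addresses other questions. \citet{LRS20} estimate a dominant subspace and its memory parameter, \citet{RM22} estimates a parametrized memory operator consistently, and \citet{DR24} construct and study fractional ARMA processes with memory operators. The non-central limit theorem of \citet{DRZ26} covers averages of nonlinear functions of Gaussian sequences whose covariance operators share an eigenbasis. We know of no earlier lower bound for estimating $\Gamma_h$ in \eqref{eq:model}, and of no estimator shown to improve on the rate $N^{-(1-2d)}$ over this model.

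Several ideas in the proofs come from elsewhere. That differences of scalar sample autocovariances converge faster than the autocovariances themselves goes back to \citet{Hos96}. We combine such differences in a minimum distance estimator, select a model in the manner of \citet{Lep91}, and bound a modulus of continuity as in \citet{DL91}. Complex analysis was used to compute moduli in mixture models by \citet{MS13} and \citet{PW19}. In deterministic extrapolation, exponents given by harmonic measure are classical; see \citet{Tre20}. The closest result of this kind is due to \citet{BG24}, who found an arcsine exponent for completely monotone functions. Our lower bound uses the invariance principle of Hunt and Stein, together with Blaschke products with zeros at Fekete points, a standard tool of approximation theory \citep{Tsu59}.

Since $\Gamma_h$ depends nonlinearly on two noncommuting operators, these methods do not apply directly. The main new step in the upper bound is a Wiener--Hopf argument. It reduces the comparison of two models to the analytic continuation of a Dirichlet series, from which the singularities of the fitted model can be removed. The main new step in the lower bound is to realize an extremal function as an impulse response of \eqref{eq:model}, in a direction that the linear span of the data misses.

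Section~\ref{s:prelim} fixes notation and collects background. The estimators and theorems are in Section~\ref{s:main}. Section~\ref{s:extra} develops the deterministic extrapolation inequality, and Section~\ref{s:proofs} proves the theorems. Open questions are listed in Section~\ref{s:open}, and three auxiliary lemmas are proved in Appendix~\ref{s:app}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}

We set $(u\otimes v)w\doteq\langle v,w\rangle u$. For operators, $\|\cdot\|$ is the norm of the Hilbert--Schmidt space $\HS(\Hi)$, and $\|\cdot\|_{\op}$ is the operator norm. Spaces are complexified when necessary. We write $T\le d$ for $T\le dI$, and $x_+\doteq\max\{x,0\}$. Integrals in the frequencies $\lambda,\lambda'$ are over $[-\pi,\pi]$, and $D_N(\lambda)\doteq\sum_{n=1}^Ne^{in\lambda}$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on fixed parameters such as $K$, $M$, the lag being estimated, and the auxiliary numbers $\kappa,\eta,r$. They never depend on $N$ or on the particular process in the class considered.

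The class $\mathcal P(K,M)$ consists of the processes \eqref{eq:model} for which the spectrum of $T$ lies in $K$ and $\EE\|\varepsilon_0\|^4\le M$. The subclass $\mathcal P^\circ(K,M)$ consists of those for which the two largest eigenvalues of $\Gamma_0$ differ by at least $\frac12$. In that case $\phi$ denotes a leading unit eigenvector of $\Gamma_0$. An estimator is a measurable $\HS(\Hi)$-valued function of $X_1,\dots,X_N$.

\subsection{Elements of potential theory and harmonic analysis}

The Green function of $\{\Re z<L\}$ with a real pole $x<L$ is
\begin{equation}\label{eq:green}
G_L(z,x)\doteq\log\left|\frac{2L-x-z}{z-x}\right|=\log\left|1+\frac{2(L-z)}{z-x}\right| .
\end{equation}
It is positive in the half-plane, vanishes on its boundary, and increases with $L$. Given $d\in(\frac14,\frac12)$, we put $L_0\doteq\frac12+d$, $G\doteq G_{L_0}$ and $G_L\nu(z)\doteq\int G_L(z,x)\nu(dx)$.

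Let $K$ be compact with $\max K=d$, and let $V\in(0,\infty]$ be the infimum of the energy $\iint G\,d\mu\,d\mu$ over probability measures $\mu$ on $K$. The following are equivalent: $V<\infty$; $K$ has positive logarithmic capacity; $\omega(K)>0$. When they hold, there is a unique minimizer $\mu_K$, and
\begin{equation}\label{eq:equil}
G\mu_K\le V\ \text{ on }\{\Re z<L_0\},\qquad G\mu_K(1-d)=V\omega(K).
\end{equation}
See \citet[Section II.5]{ST97} and \citet[Chapter 6]{PS78}. For unbounded $K$ we have $\omega(K\cap[-R,d])\uparrow\omega(K)$ as $R\to\infty$, because the events in \eqref{eq:alpha} increase.

We need two more classical facts. First, for $0\le\chi<1$, the projections of a Fourier series onto its positive, zero and negative frequencies are bounded on $L^2(|\lambda|^\chi d\lambda)$ \citep{HMW73}. Summing over coordinates extends this to Hilbert space-valued functions. Second, for every $R$ there is a $k$ such that the Riemann zeta function satisfies
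\begin{equation}\label{eq:zeta}
|\zeta(s)-(s-1)^{-1}|\lesssim(1+|\Im s|)^k,\qquad \Re s\ge-R ;
\end{equation}
see \citet[Section 5.1]{Tit86}.

\subsection{Properties of the linear process}

Let $\Sigma\doteq\EE(\varepsilon_0\otimes\varepsilon_0)$ and suppose that $T\le d$ with $d\in(0,\frac12)$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_h=\sum_{j\ge1}(j+h)^{T-I}\,\Sigma\, j^{T-I},\qquad\Gamma_{-h}=\Gamma_h^*,\qquad h\ge0 .
\end{equation}
This formula makes sense for real $h$. Uniformly in $x\le d$ and $t\ge2$ we have $|\partial_t^rt^{x-1}|\lesssim t^{d-1-r}$, and hence
\begin{equation}\label{eq:smooth}
\|\partial_h^r\Gamma_h\|\lesssim\|\Sigma\|\,|h|^{2d-1-r},\qquad |h|\ge1,\ r\in\NN_0 .
\end{equation}
For $h\ge0$, put $\gamma_{x,y}(h)\doteq\sum_{j\ge1}(j+h)^{x-1}j^{y-1}$ and $\gamma_{x,y}(-h)\doteq\gamma_{y,x}(h)$. Left and right multiplication by $T$ are commuting self-adjoint operators on $\HS(\Hi)$. By the spectral theorem, finitely many real weights $w_h$ satisfy
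\begin{equation}\label{eq:schur}
\Big\|\sum_hw_h\Gamma_h\Big\|\le\|\Sigma\|\sup_{x,y\le d}\Big|\sum_hw_h\gamma_{x,y}(h)\Big| .
\end{equation}
Finally, define
\[
a_x(z)\doteq\sum_{j\ge1}j^{x-1}z^{j-1},\qquad A(\lambda)\doteq a_T(e^{i\lambda}),\qquad f\doteq A\Sigma A^* ,
\]
so that $\Gamma_h=\frac1{2\pi}\int e^{-ih\lambda}f(\lambda)d\lambda$. Primed symbols $\Gamma',A',f'$ refer to a second pair $(T',\Sigma')$.

\begin{lemma}\label{le:transfer}
Let $x\le y$ and $0<y\le\frac12$. Then $\Re a_x(z)\ge\frac12$ for $|z|\le1$, $z\ne1$. Moreover, with absolute constants,
\[
|\lambda|^{-x_+}\lesssim|a_x(e^{i\lambda})|\lesssim y^{-1}|\lambda|^{-y},\qquad 0<|\lambda|\le\pi .
\]
\end{lemma}

\begin{proof}
Let $S_x$ have the gamma law with shape $1-x$ and unit scale. Since $\EE e^{-(j-1)S_x}=j^{x-1}$, we have $a_x(z)=\EE(1-ze^{-S_x})^{-1}$. This gives the first claim. For fixed $\lambda$, the numbers $(1-e^{i\lambda-s})^{-1}$, $s>0$, lie in one quadrant, and their moduli are of order $1+(s+|\lambda|)^{-1}$. Thus
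\[
|a_x(e^{i\lambda})|\asymp1+\EE(S_x+|\lambda|)^{-1}.
\]
The lower bound follows because $\PP(S_x\le|\lambda|)\gtrsim|\lambda|^{1-x}$ for $x\in[0,\frac12]$. As $S_x$ is stochastically larger than $S_y$, the expectation is at most $\int_0^\infty s^{-y}(s+|\lambda|)^{-1}ds=\pi|\lambda|^{-y}/\sin(\pi y)$.
\end{proof}

\section{Main Results}\label{s:main}

We first construct the adaptive estimator. With $N_0\doteq\lfloor N/3\rfloor$, we use the unbiased sample autocovariances
\[
\widehat\Gamma_h\doteq\frac1{N_0}\sum_{n=N_0+1}^{2N_0}X_{n+h}\otimes X_n,\qquad|h|\le N_0 .
\]
For a sequence $F=(F_h)$, $t\in\NN$ and $m\in\ZZ$, let
\[
H_{t,m}F\doteq\frac1t\sum_{h=m}^{m+t-1}(F_{h+t}-F_h)
\]
be the difference of two adjacent block averages. Let $\mathcal I_N$ be the set of pairs $(t,m)$ with $t\in\{1,2,4,\dots\}$ and $|m|+2t\le N_0$, and define the contrast
\begin{equation}\label{eq:contrast}
\mathcal C_N(d',T',\Sigma')\doteq\sum_{(t,m)\in\mathcal I_N}\frac{t^{1-2d'}}{t+|m|}\,\big\|t^{-T'_+}H_{t,m}(\widehat\Gamma-\Gamma')\big\|^2 .
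\end{equation}

Fix an orthonormal basis of $\Hi$. A \emph{candidate} is a triple $(d',T',\Sigma')$ in which $d'\in(\frac14,\frac12)$ is rational, and $T'\le d'$ and $\Sigma'\ge0$ are symmetric rational matrices with finitely many nonzero entries. Fix an enumeration of the candidates. A candidate is \emph{admissible} if
\[
\operatorname{Tr}\Sigma'\le\log N\qquad\text{and}\qquad\mathcal C_N(d',T',\Sigma')\le N^{-1}\log^5N .
\]
Select the first admissible candidate whose $d'$ is within $1/\log N$ of the infimum of $d'$ over all admissible candidates. Let $\widetilde\Gamma_{N,h}$ be its autocovariance $\Gamma'_h$, or zero if no candidate is admissible. This rule is measurable, and it involves neither $K$ nor $M$.

\begin{theorem}[Adaptive upper bound]\label{th:upper}
Let $K\subset\RR$ be nonempty and closed with $\max K<\frac12$. For all $M>0$, $h\in\NN_0$ and $\kappa>0$,
\[
\lim_{N\to\infty}\ \sup_{\mathcal P(K,M)}\PP\big(\|\widetilde\Gamma_{N,h}-\Gamma_h\|>N^{-\alpha(K)+\kappa}\big)=0 .
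\]
\end{theorem}

By the inequality of \citet{DK70}, the projection onto a leading eigenvector of $\widetilde\Gamma_{N,0}$ estimates $\phi\otimes\phi$ at the same rate, uniformly over $\mathcal P^\circ(K,M)$. The next theorem shows that neither exponent can be improved, even if $K$ is known, the process is Gaussian, and the error is measured in the operator norm.

\begin{theorem}[Lower bound]\label{th:lower}
Let $K$ be as above, $M\ge20$ and $\kappa>0$. Let $\theta$ be either $\Gamma_h$, for a fixed $h\in\NN_0$, or $\phi\otimes\phi$. Then
\[
\lim_{N\to\infty}\ \inf_{\widehat\theta}\ \sup\ \PP\big(\|\widehat\theta-\theta\|_{\op}>N^{-\alpha(K)-\kappa}\big)=1 ,
\]
where the infimum is over all estimators and the supremum is over the Gaussian processes in $\mathcal P^\circ(K,M)$.
\end{theorem}

The exponent can be evaluated in the cases of most interest.

\begin{corollary}\label{cor:values}
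Let $d=\max K\in(\frac14,\frac12)$. The minimax exponent $\alpha(K)$ has the following properties.
\begin{enumerate}
\item[(i)] It equals $\frac12$ if and only if $K$ has zero logarithmic capacity.
\item[(ii)] If $K=[a,d]$ with $a<d$, and $k\doteq(1+2(d-a))^{-1}$, then
\[
\alpha(K)=\frac12\Big(1-\frac{F_k(4d-1)}{F_k(1)}\Big),\qquad F_k(w)\doteq\int_0^w\frac{du}{\sqrt{(1-u^2)(1-k^2u^2)}} .
\]
\item[(iii)] For every $K$ with maximum $d$,
\[
\alpha(K)\ge\alpha_d\doteq\alpha((-\infty,d])=\frac1\pi\arccos(4d-1)=\frac2\pi\arcsin\sqrt{1-2d}>1-2d .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from the facts recalled around \eqref{eq:equil}. The map $w=2(L_0-z)$ sends the line in \eqref{eq:alpha} to the imaginary axis, $[a,d]$ to $[1,1/k]$, and $1-d$ to $4d-1$. By the Schwarz--Christoffel formula and reflection, $\Re F_k$ is bounded and harmonic in the right half-plane outside $[1,1/k]$. It vanishes on the axis and equals $F_k(1)$ on the slit, which proves (ii). The half-line corresponds to $k=0$, where $F_0=\arcsin$. The inequalities in (iii) follow from the monotonicity of $\omega$ and the strict concavity of $\arccos$ on $[0,1]$.
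\end{proof}

The estimator $\widetilde\Gamma_{N,h}$ is not meant as an algorithm, and it uses the exact form of the coefficients in \eqref{eq:model}. Both drawbacks disappear if one aims only at the exponent $\alpha_d$. Fix $d\in(\frac14,\frac12)$ and an integer $r\ge2$. Put $\beta\doteq2d-\frac12$, $\tau\doteq\pi^{-1}\log N$, and
\begin{equation}\label{eq:weights}
W(z)\doteq\frac{\cosh(\tau\arccos(2z+4d-1))}{(1+z)^2\cosh(\tau\arccos(4d-1))},\qquad
w(u)\doteq\frac1{2\pi i}\int_{\Re z=-\beta}W(z)u^{z-1}dz .
\end{equation}
For a sequence $F$ and real $t\ge1$, let $F[t]$ be the value at $t$ of the polynomial of degree less than $r$ that interpolates $F$ at $\lfloor t\rfloor,\dots,\lfloor t\rfloor+r-1$. With $h_0\doteq N^{1/(2r)}$, define
\[
\check\Gamma_{N,h}\doteq\widehat\Gamma_h-\int_1^\infty w(u)\,\widehat\Gamma\big[\min\{h_0u,N_0/2\}\big]\,du .
\]
This is a linear combination of sample autocovariances with deterministic real weights.

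\begin{theorem}[An explicit estimator]\label{th:linear}
Suppose that the observed process is $X^\Psi_n\doteq\sum_{i\in\ZZ}\Psi_iX_{n-i}$, where $X\in\mathcal P((-\infty,d],M)$ and the $\Psi_i$ are bounded operators with $\sum_i(1+|i|)^r\|\Psi_i\|_{\op}\le M$. Let $\Gamma^\Psi_h$ be its autocovariance operators, and compute $\check\Gamma_{N,h}$ from $X^\Psi$. For fixed $h$, uniformly in $X$ and $\Psi$,
\[
\big(\EE\|\check\Gamma_{N,h}-\Gamma^\Psi_h\|^2\big)^{1/2}\lesssim N^{-\alpha_d+1/(2r)} .
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Geometrically decaying filters, such as those of stable functional ARMA equations, satisfy the summability condition for every $r$. The identity filter is allowed, so Theorem~\ref{th:lower} shows that $\alpha_d$ cannot be improved. For $d=0.45$, one has $\alpha_d\approx0.205$, while $1-2d=0.1$.
\item Theorem~\ref{th:upper} applies to a single process, with $K$ the spectrum of $T$. If this spectrum is countable, for instance if $T$ is a multiple of $I$ plus a compact operator, the rate is $N^{-1/2+o(1)}$ for every $d<\frac12$.
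\item Here is the heuristic behind \eqref{eq:alpha}. The series $\sum_jj^{-z}j^{T-I}\Sigma=\zeta(z+I-T)\Sigma$ continues analytically off $K$. On vectors whose memory is close to $d$, the data determine it with accuracy about $N^{-1/2}$ for $\Re z\ge\frac12+d$. By \eqref{eq:Gamma}, $\Gamma_0$ requires its value at $1-d$. This point lies to the left of the line exactly when $d>\frac14$.
\end{enumerate}
\end{remark}

\section{Extrapolation of Autocovariance Operators}\label{s:extra}

This section is deterministic. We fix a closed set $K$ with $d=\max K\in(\frac14,\frac12)$ and a number $\kappa>0$. The number $\eta>0$ is taken sufficiently small in terms of $K$ and $\kappa$, and $\bar d\doteq d+\eta$. We compare two bounded self-adjoint operators $T$ and $T'$. The spectrum of $T$ lies in $K$, but of $T'$ we assume only that $T'\le\bar d$. This asymmetry is what makes adaptation to $K$ possible.

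\subsection{A two-constants inequality for Dirichlet series}

\begin{lemma}\label{le:two}
Let $Z\in\HS(\Hi)$ with $\|Z\|\le1$, and put $b_j\doteq(j^{T-I}-j^{T'-I})Z$ and $B_t\doteq\sum_{j\le t}b_j$. Suppose that, for some $y\in[-1,\bar d]$ and $\rho\in(0,1]$,
\begin{equation}\label{eq:partial}
\|B_t\|\le\rho\,t^{1/2+2d-y+4\eta},\qquad t\in\NN .
\end{equation}
Then $\mathcal B(z)\doteq\sum_{j\ge1}b_jj^{-z}$ satisfies $\|\mathcal B(z)\|\lesssim\rho^{1-\omega(K)-\kappa}$ on the disc $|z-(1-y)|\le2\eta$.
\end{lemma}

\begin{proof}
Fix $R\ge3/\kappa$ and let $K_R\doteq K\cap[-R-1,d]$. Lemma~\ref{le:fekete}(i) gives a finitely supported measure $\nu$ on $K_R$ with $G\nu>1$ on $K_R$ and $G\nu(1-d)\le\omega(K)+\kappa/3$. By lower semicontinuity, $G\nu\ge1$ on a compact complex neighborhood $\mathcal N$ of $K_R$, which we take inside $\{\Re z<\frac12\}$. These choices do not involve $\eta$.

Put $L\doteq\frac12+2d-y+5\eta\in[L_0,3]$. The series $\mathcal B$ converges absolutely for $\Re z>\bar d$, where it equals $\{\zeta(z+I-T)-\zeta(z+I-T')\}Z$. Consider
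\[
\Phi(z)\doteq e^{z^2}(z-T')(I-T')^{-1}\mathcal B(z).
\]
The function $z\mapsto(z-x)\zeta(z+1-x)$ is entire for every $x$. Hence $\Phi$ continues analytically to $\mathbb C\setminus K$, whatever the spectrum of $T'$ may be. By \eqref{eq:zeta} and the bound $|z-x|/(1-x)\lesssim1+|z|$ for $x\le\frac12$,
\[
\|\Phi(z)\|\lesssim e^{-(\Im z)^2/2}\big(1+\dist(z,K)^{-1}\big),\qquad-R\le\Re z\le L .
\]
On the line $\Re z=L$, partial summation gives $\mathcal B(z)=z\int_1^\infty B_tt^{-z-1}dt$, so \eqref{eq:partial} yields $\|\Phi(z)\|\lesssim\rho$.

The function
\[
u(z)\doteq G_L\nu(z)+\frac{L-\Re z}{L+R}
\]
is bounded and harmonic on $\mathcal O\doteq\{-R<\Re z<L\}\setminus\mathcal N$. It vanishes on $\Re z=L$. On the rest of $\partial\mathcal O$ we have $u\ge1$ and $\|\Phi\|\lesssim1$. The subharmonic function $\log\|\Phi\|-(1-u)\log\rho$ is therefore bounded above by a constant on $\partial\mathcal O$, and it tends to $-\infty$ at infinity. The maximum principle gives
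\[
\|\Phi(z)\|\lesssim\rho^{1-u(z)},\qquad z\in\mathcal O .
\]

For small $\eta$ the disc in the statement lies in $\mathcal O$. Its points satisfy $\Re z\ge1-d-3\eta>\frac12$ and $|L-z|\le2d-\frac12+7\eta\le1$. By \eqref{eq:green},
\[
u(z)\le\int\log\Big(1+\frac{4d-1+14\eta}{1-d-3\eta-x}\Big)\nu(dx)+\frac\kappa3 .
\]
As $\eta\to0$ the integral tends to $G\nu(1-d)$. Hence $u\le\omega(K)+\kappa$ on the disc if $\eta$ is small. It remains to note that $\|(I-T')(z-T')^{-1}\|_{\op}\lesssim1$ there.
\end{proof}

\subsection{A dimension-free stability inequality}

Partition $(-\infty,\bar d]$ into $I_0\doteq(-\infty,-1]$ and finitely many intervals $I_1,I_2,\dots$ of length at most $\eta$. Let $y_l$ be the right endpoint of $I_l$, and put
\[
x_l\doteq\max\{y_l,\eta\},\qquad P_l\doteq\mathbf 1_{I_l}(T),\qquad P'_l\doteq\mathbf 1_{I_l}(T'),\qquad s_{kl}\doteq\bar d+\max\{x_k,x_l\}.
\]
On $I_l$ we have $x_l-\eta\le x_+\le x_l$. Lemma~\ref{le:transfer} thus gives
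\begin{equation}\label{eq:blocks}
\|A(\lambda)P_l\|_{\op}\lesssim|\lambda|^{-x_l},\qquad\|A(\lambda)^{-1}P_l\|_{\op}\lesssim|\lambda|^{x_l-\eta},
\end{equation}
and the same bounds hold for $A'$ and $P'_l$.

\begin{proposition}\label{pr:stab}
Let $\Sigma,\Sigma'$ be covariance operators with $\|\Sigma\|,\|\Sigma'\|\le1$, and let $\rho\in(0,1]$. Suppose that
\begin{equation}\label{eq:hyp}
\int|\lambda|^{2s_{kl}}\|P'_k(f-f')(\lambda)P_l\|^2d\lambda\le\rho^2\qquad\text{for all }k,l .
\end{equation}
Then $\|\Gamma_h-\Gamma'_h\|\lesssim\rho^{1-\omega(K)-\kappa}$ for every fixed $h$.
\end{proposition}

\begin{proof}
\emph{Step 1: Wiener--Hopf splitting.} Direct multiplication shows that
\begin{equation}\label{eq:WH}
Q\doteq(A')^{-1}(f-f')(A^*)^{-1}=Q_1+(\Sigma-\Sigma')+Q_2^*,
\end{equation}
where
\[
Q_1\doteq(A')^{-1}(A-A')\Sigma,\qquad Q_2\doteq A^{-1}(A-A')\Sigma' .
\]
By Lemma~\ref{le:transfer}, $a_T(z)^{-1}$ and $a_{T'}(z)^{-1}$ are bounded and analytic in the unit disc. The Taylor coefficients of $a_T-a_{T'}$ are square summable in operator norm, and the constant term is zero. Hence $Q_1$ and $Q_2$ are square integrable and contain only positive frequencies. So \eqref{eq:WH} is the decomposition of $Q$ into its positive, zero and negative frequencies.

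Put $\chi\doteq2s_{kl}-2x_k-2x_l+4\eta$. Since $\chi=2\bar d-2\min\{x_k,x_l\}+4\eta$, it lies in $(0,1)$ as soon as $2d+6\eta<1$. By \eqref{eq:blocks} and \eqref{eq:hyp},
\[
\int|\lambda|^{\chi}\|P'_kQP_l\|^2d\lambda\lesssim\rho^2 .
\]
The three frequency projections are bounded for this weight, so the same estimate holds for each term on the right of \eqref{eq:WH}. Summing over the blocks gives
\begin{equation}\label{eq:Sig}
\|\Sigma-\Sigma'\|\lesssim\rho .
\end{equation}
Next, $\|P'_k(A-A')\Sigma P_l\|\lesssim|\lambda|^{-x_k}\|P'_kQ_1P_l\|$. Moreover $\chi+2x_k\le2\sigma_l$, where $\sigma_l\doteq2d-x_l+4\eta\in(0,1)$. We sum over $k$, and treat $Q_2$ in the same way with the roles of $k$ and $l$ exchanged. The result is
\begin{equation}\label{eq:impulse}
\int|\lambda|^{2\sigma_l}\|(A-A')(\lambda)Z\|^2d\lambda\lesssim\rho^2\qquad\text{for }Z\in\{\Sigma P_l,\ \Sigma'P'_l\}.
\end{equation}

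\emph{Step 2: partial sums.} The filter $F\mapsto(H_{t,m}F)_{m\in\ZZ}$ has gain
\begin{equation}\label{eq:psi}
\psi_t(\lambda)\doteq\frac{|1-e^{it\lambda}|^2}{t|1-e^{i\lambda}|}\lesssim\min\{t|\lambda|,(t|\lambda|)^{-1}\}.
\end{equation}
In particular, $\int\psi_t^2|\lambda|^{-2s}d\lambda\lesssim t^{2s-1}$ for $0\le s\le1$. For $Z$ as in \eqref{eq:impulse}, define $b_j$, $B_t$ and $\mathcal B$ as in Lemma~\ref{le:two}. The Fourier coefficients of $(A-A')Z$ are $b_{h+1}$ for $h\ge0$ and zero for $h<0$. Applying $H_{t,-t}$ to them gives $B_t/t$. By \eqref{eq:impulse} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Bt}
\|B_t\|\lesssim\rho\,t^{1/2+\sigma_l}.
\end{equation}

\emph{Step 3: extrapolation.} By \eqref{eq:Gamma},
\begin{align*}
\Gamma_0-\Gamma'_0=\sum_jj^{T'-I}(\Sigma-\Sigma')j^{T-I}&+\sum_j(j^{T-I}-j^{T'-I})\Sigma\,j^{T-I}\\
&+\Big(\sum_j(j^{T-I}-j^{T'-I})\Sigma'j^{T'-I}\Big)^* .
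\end{align*}
The first sum is $O(\rho)$ by \eqref{eq:Sig}. Multiplied on the right by $P_l$, the second becomes $\sum_jb_jj^{T-I}P_l$ with $Z=\Sigma P_l$. If $l=0$, then $\|(t^{T-I}-(t+1)^{T-I})P_0\|_{\op}\lesssim t^{-3}$, so this sum is $O(\rho)$ by \eqref{eq:Bt} and partial summation. If $l\ge1$, let $T_l$ be the restriction of $T$ to the range of $P_l$. Cauchy's formula gives
\[
\sum_jb_jj^{T-I}P_l=\frac1{2\pi i}\oint_{|z-(1-y_l)|=2\eta}\mathcal B(z)\,(z-I+T_l)^{-1}P_l\,dz ,
\]
and the resolvent has operator norm at most $1/\eta$. Since $x_l\ge y_l$, \eqref{eq:Bt} implies \eqref{eq:partial} with $y=y_l$ once $Z$ is divided by a constant. Lemma~\ref{le:two} bounds the integral by a constant times $\rho^{1-\omega(K)-\kappa}$. The third sum is handled identically, with $Z=\Sigma'P'_l$ and $T'$ in the resolvent. This proves the claim for $h=0$. For other lags, \eqref{eq:hyp} and $s_{kl}<1$ give
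\[
\|(\Gamma_h-\Gamma'_h)-(\Gamma_0-\Gamma'_0)\|\le|h|\int|\lambda|\,\|f-f'\|\,d\lambda\lesssim\rho .\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:upper}}

If $\max K\le\frac14$, then $K\subset(-\infty,d]$ for every $d>\frac14$, and $\alpha_d\to\frac12$ as $d\downarrow\frac14$. We may therefore assume $d=\max K>\frac14$. Take $\eta<\kappa/3$ small enough for Section~\ref{s:extra}, and keep the notation of that section. We show first that the selected candidate fits the true autocovariances in a weak norm, and then that this implies \eqref{eq:hyp}.

\begin{lemma}\label{le:fit}
With probability tending to one, uniformly over $\mathcal P(K,M)$, a candidate $(d',T',\Sigma')$ with $d'\le\bar d$ is selected, and
\begin{equation}\label{eq:weak}
\sum_{(t,m)\in\mathcal I_N}\frac{t^{1-2s_{kl}}}{t+|m|}\big\|P'_k\,H_{t,m}(\Gamma-\Gamma')\,P_l\big\|^2\le\frac{4\log^5N}N\qquad\text{for all }k,l .
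\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{le:transfer} with $y=x_++1/\log N$ shows that, for large $N$ and $t\le N$,
\[
\|t^{-T_+}A(\lambda)\|_{\op}\lesssim\big(1+(t|\lambda|)^{-1/2}\big)\log N .
\]
Also $\|A(\lambda)\|_{\op}\lesssim|\lambda|^{-d}$. The operator $H_{t,m}\widehat\Gamma$ is the sample cross-covariance between $X$ filtered with gain $\psi_t$ and $X$ itself. Lemma~\ref{le:var}, \eqref{eq:blocks} and \eqref{eq:psi} therefore give
\[
\EE\|t^{-T_+}H_{t,m}(\widehat\Gamma-\Gamma)\|^2\lesssim\frac{t^{2d-1}\log^2N}N,\qquad
\EE\|H_{t,m}(\widehat\Gamma-\Gamma)P_l\|^2\lesssim\frac{t^{2(d+x_l)-1}}N .
\]
Note that $\sum_{\mathcal I_N}(t+|m|)^{-1}\lesssim\log^2N$. By Markov's inequality, with probability $1-O(1/\log N)$ we have $\mathcal C_N(d,T,\Sigma)<N^{-1}\log^5N$ and
\begin{equation}\label{eq:right}
\sum_{\mathcal I_N}\frac{t^{1-2(d+x_l)}}{t+|m|}\|H_{t,m}(\widehat\Gamma-\Gamma)P_l\|^2\le\frac{\log^5N}N\qquad\text{for all }l .
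\end{equation}
We work on this event.

Compress $T$ and $\Sigma$ to the first $p$ basis vectors. The compressions of $T$ are bounded above by $d$, are uniformly bounded, and converge strongly as $p\to\infty$. Hence so do continuous functions of them, in the strong sense. The compressions of $\Sigma$ converge in $\HS(\Hi)$. By dominated convergence in \eqref{eq:Gamma}, the contrast converges to $\mathcal C_N(d,T,\Sigma)$. Since $\operatorname{Tr}\Sigma\le\sqrt M$, rational approximation yields admissible candidates with $d'$ arbitrarily close to $d$. Thus the selected candidate has $d'\le d+1/\log N\le\bar d$ for large $N$.

Its admissibility and the bound $\|t^{T'_+}P'_k\|_{\op}\le t^{x_k}$ give
\[
\sum_{\mathcal I_N}\frac{t^{1-2(\bar d+x_k)}}{t+|m|}\|P'_kH_{t,m}(\widehat\Gamma-\Gamma')\|^2\le\frac{\log^5N}N .
\]
Together with \eqref{eq:right} and the triangle inequality, this proves \eqref{eq:weak}.
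\end{proof}

\begin{lemma}\label{le:upgrade}
On the event of Lemma~\ref{le:fit}, \eqref{eq:hyp} holds with $\rho^2=N^{-1+3\eta}$ for all large $N$.
\end{lemma}

\begin{proof}
Fix $k,l$ and write $s\doteq s_{kl}$, $g\doteq P'_k(f-f')P_l$ and $F_h\doteq P'_k(\Gamma_h-\Gamma'_h)P_l$. Fix an integer $r\ge1/(2\eta)$ and a dyadic $t\le N^{1-2\eta}$. Let
\[
Y_m\doteq\sum_{i=0}^r(-1)^i\binom riH_{t,m+it}F .
\]
By Parseval's identity,
\[
\sum_{m\in\ZZ}\|Y_m\|^2=\frac1{2\pi}\int|1-e^{it\lambda}|^{2r}\psi_t^2\|g\|^2d\lambda\gtrsim\int_{\pi/(2t)\le|\lambda|\le\pi/t}\|g\|^2d\lambda .
\]
For large $N$, the terms with $|m|\le tN^\eta$ involve only pairs in $\mathcal I_N$. By \eqref{eq:weak}, they contribute $O(t^{2s}N^{-1+\eta}\log^5N)$.

For $|m|>tN^\eta$, $Y_m$ is an average of differences of $F$ of order $r+1$ and step $t$. These involve only lags of one sign and of modulus at least $|m|/2$. By \eqref{eq:smooth}, $\|Y_m\|\lesssim t^{r+1}|m|^{2\bar d-2-r}\log N$. These terms contribute
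\[
O\big(t^{4\bar d-1}N^{-2r\eta}\log^2N\big)=O\big(t^{2s}N^{-1}\log^2N\big),
\]
because $4\bar d-1<2\bar d\le2s$. Summing over $t$, the frequencies $|\lambda|\ge\pi N^{2\eta-1}$ contribute $O(N^{-1+\eta}\log^6N)$ to \eqref{eq:hyp}.

Finally, \eqref{eq:blocks} gives $\|g\|\le\|fP_l\|+\|P'_kf'\|\lesssim|\lambda|^{-s}\log N$. The remaining frequencies thus contribute $O(N^{-1+2\eta}\log^2N)$.
\end{proof}

Now apply Proposition~\ref{pr:stab} to $\Sigma/\log N$ and $\Sigma'/\log N$. On the event of Lemma~\ref{le:fit},
\[
\|\widetilde\Gamma_{N,h}-\Gamma_h\|\lesssim N^{(-1+3\eta)(1-\omega(K)-\kappa)/2}\log N\le N^{-\alpha(K)+\kappa/2+3\eta/2}\log N .
\]
Since $\eta<\kappa/3$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:lower}}

The class of processes is invariant under orthogonal maps of $\Hi$. As a result, no estimator can recover the part of $\theta$ that lies outside the span of the observations.

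\begin{lemma}\label{le:span}
Consider a Gaussian process in $\mathcal P^\circ(K,M)$ with values in a finite-dimensional subspace $\Hi_0$. Let $\Pi$ be the orthogonal projection onto $\Hi_0\ominus\operatorname{span}\{X_1,\dots,X_N\}$. For every estimator and every $\varrho>0$,
\[
\sup\PP\big(\|\widehat\theta-\theta\|_{\op}>\varrho\big)\ge\PP\big(\|\Pi\theta\|_{\op}>2\varrho\big).
\]
The supremum is that of Theorem~\ref{th:lower}, and the right side refers to the given process.
\end{lemma}

\begin{proof}
Let $\Hi_1\subset\Hi$ be the orthogonal sum of $m$ copies of $\Hi_0$, the first being $\Hi_0$ itself. Let $O$ be Haar distributed on the orthogonal group of $\Hi_1$, extended by the identity, and independent of $X=(X_1,\dots,X_N)$. Given $O$, the process $(OX_n)$ is Gaussian, belongs to $\mathcal P^\circ(K,M)$, and has parameter $O\theta O^*$.

Let $U=U(X)$ permute the $m$ copies of the range of $\Pi$ cyclically and fix their orthogonal complement. Then $UX_n=X_n$ for $1\le n\le N$, and $(OU^i,X)$ has the same law as $(O,X)$. Hence, with $\theta_i\doteq U^i\theta U^{-i}$, the events
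\[
\mathcal E_i\doteq\{\|\widehat\theta(OX)-O\theta_iO^*\|_{\op}\le\varrho\},\qquad0\le i<m,
\]
have equal probabilities. For $0<i<m$ we have $\Pi\theta_i=0$, so $\|\theta_0-\theta_i\|_{\op}\ge\|\Pi\theta\|_{\op}$. Conjugation gives the same bound for any two distinct indices. The $\mathcal E_i$ are therefore disjoint on $\{\|\Pi\theta\|_{\op}>2\varrho\}$, and
\[
\PP(\mathcal E_0)\le1/m+\PP(\|\Pi\theta\|_{\op}\le2\varrho).
\]
The supremum in the statement is at least $1-\PP(\mathcal E_0)$. Now let $m\to\infty$.
\end{proof}

\emph{Step 1: a signal in high-dimensional noise.} Let $\Hi_S$ be a finite-dimensional $T$-invariant subspace, and let $T=dI$ on its complement. Take $e,g\in\Hi_S$ with $\|e\|^2\le2$ and $\|g\|\le1$. These objects, and $T$ on $\Hi_S$, will be chosen below. Let $v_1,\dots,v_p$ be orthonormal and orthogonal to $\Hi_S$, and put
\[
\varepsilon_n\doteq\xi_ne+p^{-1/2}\sum_{i=1}^p\xi_{n,i}v_i ,
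\]
where all the $\xi$'s are independent standard normal variables. Then $\EE\|\varepsilon_0\|^4\le19$.

Write $X_n=S_n+Z_n$ with $S_n\in\Hi_S$ and $Z_n\perp\Hi_S$. As $p\to\infty$, the Gram matrix of $Z_1,\dots,Z_N$ converges almost surely to the positive definite matrix $\mathbf G\doteq(\gamma_{d,d}(n-n'))_{n,n'\le N}$. Choose $p\ge N$ so large that the Gram matrix dominates $\mathbf G/2$ with probability at least $1-1/N$. On this event, for $v\in\Hi_S$ and $a\in\RR^N$,
\[
\Big\|v-\sum_na_nX_n\Big\|^2\ge\Big\|v-\sum_na_nS_n\Big\|^2+\tfrac12a^\top\mathbf Ga .
\]
With $s\doteq(\langle S_n,g\rangle)_{n\le N}$ and $J\doteq s^\top\mathbf G^{-1}s$, we also have
\[
|\langle v,g\rangle|\le\Big\|v-\sum_na_nS_n\Big\|+(J\,a^\top\mathbf Ga)^{1/2}.
\]
Take $\Hi_0\doteq\Hi_S\oplus\operatorname{span}\{v_1,\dots,v_p\}$. The Cauchy--Schwarz inequality and minimization over $a$ give
\begin{equation}\label{eq:dist}
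\|\Pi v\|\ge(1+2J)^{-1/2}|\langle v,g\rangle|,\qquad v\in\Hi_S .
\end{equation}

Suppose first that $\alpha(K)=\frac12$. Take $\Hi_S$ one-dimensional, $T=dI$, and $e=g$ a unit vector. For large $N$ the process lies in $\mathcal P^\circ(K,M)$, and $\theta e$ is a fixed positive multiple of $e$. The vector $s$ has covariance matrix $\mathbf G$, so $\EE J=N$. By \eqref{eq:dist} and Markov's inequality, $\|\Pi\theta\|_{\op}\gtrsim(N\log N)^{-1/2}$ with probability tending to one. Lemma~\ref{le:span} settles this case.

From now on $d>\frac14$ and $\omega(K)>0$. Replacing $K$ by $K\cap[-R,d]$ with $R$ large, and $\kappa$ by $\kappa/2$, we may assume that $K$ is compact. Then $V<\infty$.

\emph{Step 2: an extremal impulse response.} Let $q\doteq\lceil(2V)^{-1}\log N\rceil$, and take $x_1,\dots,x_q\in K$ from Lemma~\ref{le:fekete}(ii). Put $\delta\doteq e^{-qV}/\{2q(L_0-\min K)\}$. Then $\delta\le N^{-1/2}$ and $\delta=N^{-1/2+o(1)}$. Define a rational function and its real residues $r_i$ by
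\[
\widehat c(z)\doteq\delta\prod_{i=1}^3\frac1{z-x_i}\prod_{i=4}^q\frac{2L_0-x_i-z}{z-x_i}=\sum_{i=1}^q\frac{r_i}{z-x_i},
\]
and put $c(t)\doteq\sum_ir_it^{x_i-1}$ for $t\ge1$. Since $2L_0-x_i-x_j\ge1$,
\[
|r_i|\le2\delta(L_0-x_i)\exp\Big(\sum_{j\ne i}G(x_i,x_j)\Big)\le\frac1q .
\]
On $\Re z=L_0$ the factors with $i\ge4$ have modulus one, so $|\widehat c(z)|\lesssim\delta(1+|z|)^{-3}$. The residue theorem gives $c(t)=\frac1{2\pi i}\int_{\Re z=L_0}\widehat c(z)t^{z-1}dz$. The two expressions for $c$ yield
\begin{equation}\label{eq:c}
|c(t)|+t|c'(t)|\lesssim\min\{\delta t^{d-1/2},\,t^{d-1}\},\qquad t\ge1 .
\end{equation}
On the other hand, Lemma~\ref{le:fekete}(ii) gives
\begin{equation}\label{eq:large}
\Delta\doteq\widehat c(1-d)\asymp\delta\exp\Big(\sum_iG(1-d,x_i)\Big)=\delta e^{qV\omega(K)+o(q)}=N^{-\alpha(K)+o(1)} .
\end{equation}
In particular, $\delta=o(\Delta)$.

On $[1-d,\infty)$, each factor of $\widehat c$ has its largest modulus at $1-d$. Hence $|\widehat c(1-y)|\le\Delta$ for $y\in K$. Also, $\widehat c(1-y)=\int_1^\infty c(t)t^{y-1}dt$. By \eqref{eq:c}, the part of this integral over $[j,j+1]$ differs from $c(j+h)j^{y-1}$ by $O(\delta j^{2d-5/2})$. Thus, for each fixed $h\in\NN_0$,
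\begin{equation}\label{eq:sumint}
\sum_{j\ge1}c(j+h)j^{y-1}=\widehat c(1-y)+O(\delta),\qquad\text{uniformly in }y\in K .
\end{equation}

\emph{Step 3: the model.} Let $e_0,\dots,e_q$ be an orthonormal basis of $\Hi_S$, with $Te_0=de_0$ and $Te_i=x_ie_i$ for $i\ge1$. For a small constant $\vartheta\in(0,1)$, put
\[
e\doteq e_0+\vartheta\sum_{i=1}^q|r_i|^{1/2}e_i,\qquad g\doteq\sum_{i=1}^q\operatorname{sgn}(r_i)|r_i|^{1/2}e_i .
\]
Then $\langle j^{T-I}e,g\rangle=\vartheta c(j)$. By \eqref{eq:sumint},
\[
\langle\Gamma_he_0,g\rangle=\vartheta\sum_jc(j+h)j^{d-1}\asymp\Delta .
\]
We have $\|\Gamma_0-\zeta(2-2d)\,e_0\otimes e_0\|_{\op}\lesssim\vartheta+1/p$ and $\zeta(2-2d)>1$. So for small $\vartheta$ and large $N$ the process lies in $\mathcal P^\circ(K,M)$, and we may take $\phi\in\Hi_S$ with $\langle\phi,e_0\rangle\ge\frac12$. Using \eqref{eq:sumint} again,
\[
\|\Gamma_0\|_{\op}\langle\phi,g\rangle=\langle\Gamma_0g,\phi\rangle=\vartheta\sum_jc(j)\langle j^{T-I}e,\phi\rangle\ge\vartheta\big(\tfrac12\Delta-\vartheta\Delta-O(\delta)\big).
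\]
For either choice of $\theta$, there is thus a unit vector $u$ with $\theta u\in\Hi_S$ and $|\langle\theta u,g\rangle|\gtrsim\Delta$.

\emph{Step 4: the bound on $J$.} We have $J=\sup_a(a^\top s)^2/a^\top\mathbf Ga$. Parseval's identity, the Cauchy--Schwarz inequality and the lower bound in Lemma~\ref{le:transfer} give
\[
J\lesssim\int|\lambda|^{2d}\Big|\sum_{n=1}^Ns_ne^{in\lambda}\Big|^2d\lambda .
\]
The sequence $s_n=\vartheta\sum_jc(j)\xi_{n+1-j}$ is a scalar linear process. Split its transfer function at $j=1/|\lambda'|$ and sum the tail by parts. By \eqref{eq:c},
\[
\Big|\sum_jc(j)e^{ij\lambda'}\Big|^2\lesssim\min\{\delta^2|\lambda'|^{-2d-1},\,|\lambda'|^{-2d}\}.
\]
Since $2d<1$, we have $\int|D_N(\lambda-\lambda')|^2|\lambda|^{2d}d\lambda\lesssim N(|\lambda'|^{2d}+N^{-2d})$. Hence
\[
\EE J\lesssim N\delta^2\int_{1/N}^\pi\frac{d\lambda'}{\lambda'}+N^{1-2d}\int_0^{1/N}(\lambda')^{-2d}d\lambda'\lesssim\log N .
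\]
By \eqref{eq:dist} and Markov's inequality, $\|\Pi\theta\|_{\op}\gtrsim\Delta/\log N$ with probability tending to one. The theorem follows from \eqref{eq:large} and Lemma~\ref{le:span}. \qed

\subsection{Proof of Theorem \ref{th:linear}}

\emph{The weights.} The two boundary values of $\arccos$ on $[1,\infty)$ are imaginary and opposite. Since $\cosh$ is even, $W$ is analytic in a neighborhood of $\{\Re z\ge-\beta\}$. In this half-plane $0\le\Re\arccos(2z+4d-1)\le\pi/2$. The hyperbolic cosine in the denominator of \eqref{eq:weights} is at least $N^{\alpha_d}/2$. Hence $|W(z)|\le2N^{1/2-\alpha_d}|1+z|^{-2}$ there. Fubini's theorem and Cauchy's formula give
\begin{equation}\label{eq:w}
|w(u)|\lesssim N^{1/2-\alpha_d}u^{-\beta-1},\qquad\int_1^\infty w(u)u^{-z}du=W(z)\quad\text{for }\Re z>-\beta .
\end{equation}
In particular, $\int_1^\infty w(u)du=1$. The open set
\[
\mathcal U\doteq\{z:\Re z>0,\ \Re\arccos(2z+4d-1)<\pi/(2r)\}
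\]
contains $[1-2d,\infty)$, and $|W|\le2N^{-\alpha_d+1/(2r)}$ on $\mathcal U$. Write $t_u\doteq\min\{h_0u,N_0/2\}$.

\emph{The stochastic error.} The transfer function of $X^\Psi$ has operator norm $O(|\lambda|^{-d})$. By Lemma~\ref{le:var}, the variance of $\widehat\Gamma_h-\widehat\Gamma_{h'}$ in $\HS(\Hi)$ is at most a constant times
\[
N^{-1}\int|1-e^{i(h-h')\lambda}|^2|\lambda|^{-4d}d\lambda\lesssim N^{-1}|h-h'|^{2\beta}.
\]
We have $\check\Gamma_{N,h}=\int w(u)(\widehat\Gamma_h-\widehat\Gamma[t_u])du$, and the interpolation coefficients are bounded and sum to one. Minkowski's inequality and \eqref{eq:w} give
\[
\big(\EE\|\check\Gamma_{N,h}-\EE\check\Gamma_{N,h}\|^2\big)^{1/2}\lesssim N^{-\alpha_d}\int_1^\infty u^{-\beta-1}t_u^\beta\,du\lesssim N^{-\alpha_d}h_0^\beta\log N\lesssim N^{-\alpha_d+1/(2r)} .
\]

\emph{The bias.} The bias equals $-\int w(u)\Gamma^\Psi[t_u]du$, where $\Gamma^\Psi_j=\sum_{i,i'}\Psi_i\Gamma_{j-i+i'}\Psi_{i'}^*$. By \eqref{eq:schur} and the assumption on $\Psi$, it suffices to prove that
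\begin{equation}\label{eq:bias}
\Big|\int_1^\infty w(u)F[t_u]du\Big|\lesssim N^{-\alpha_d+1/(2r)},\qquad\text{where } F_j\doteq\frac{\gamma_{x,y}(j+m)}{(1+|m|)^r},
\end{equation}
uniformly in $x,y\le d$ and $m\in\ZZ$. Since $|F[t]|\lesssim t^{2d-1}$, replacing $t_u$ by $h_0u$ changes the integral by
\[
O\big(N^{1/2-\alpha_d}(N/h_0)^{-\beta}N^{2d-1}\big)=O\big(N^{-\alpha_d}h_0^\beta\big).
\]
Lemma~\ref{le:mellin} and the error bound for polynomial interpolation give $F[t]=\int t^{-z}\mu(dz)+O(t^{-r})$, where $\mu$ is a complex measure on $\mathcal U$ of bounded total variation. By \eqref{eq:w},
\[
\int_1^\infty w(u)F[h_0u]du=\int h_0^{-z}W(z)\mu(dz)+O\big(N^{1/2-\alpha_d}h_0^{-r}\big).
\]
The bound for $W$ on $\mathcal U$ and the identity $h_0^{-r}=N^{-1/2}$ prove \eqref{eq:bias}. \qed

\section{Some Open Questions}\label{s:open}

Our theorems identify the exponent of the minimax rate, but leave its finer structure open.

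\begin{openquest}
What is the factor $N^{o(1)}$ when $K$ is an interval? Does a rate-optimal estimator have a limit law from which confidence regions can be built?
\end{openquest}

\begin{openquest}
Can the exponent $\alpha(K)$ be attained adaptively in polynomial time? How much of the gain over $\alpha_d$ survives in the presence of an unknown filter $\Psi$?
\end{openquest}

\begin{openquest}
\citet{D18} allows $T$ to be normal, and \eqref{eq:alpha} makes sense for complex spectra. For the half-plane $\{\Re z\le d\}$ it gives $1-2d$, which is the exponent of the sample autocovariance operator. For which complex spectra does the formula remain the minimax exponent?
\end{openquest}

\appendix
\section{Some Technical Results}\label{s:app}

The first lemma bounds the variance of a sample cross-covariance operator.

\begin{lemma}\label{le:var}
Let $Y_n=\sum_{j\in\ZZ}p_j\varepsilon_{n-j}$ and $Y'_n=\sum_{j\in\ZZ}q_j\varepsilon_{n-j}$, where the coefficients are square summable in operator norm. Let $\widehat p,\widehat q$ be the transfer functions, and suppose that $\|\widehat q(\lambda)\|_{\op}\lesssim|\lambda|^{-y}$ for some $y\in[0,\frac12)$. Then
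\[
\EE\Big\|\frac1N\sum_{n=1}^NY_n\otimes Y'_n-\EE(Y_0\otimes Y'_0)\Big\|^2\lesssim\frac{\EE\|\varepsilon_0\|^4}N\int\|\widehat p(\lambda)\|_{\op}^2|\lambda|^{-2y}d\lambda .
\]
\end{lemma}

\begin{proof}
Put $Z_{ab}\doteq\varepsilon_a\otimes\varepsilon_b-\mathbf 1_{\{a=b\}}\Sigma$ and $c_{ab}(Z)\doteq\sum_{n=1}^Np_{n-a}Zq_{n-b}^*$. The centered sum equals $\sum_{a,b}c_{ab}(Z_{ab})$, and terms with different sets $\{a,b\}$ are orthogonal. Its second moment is therefore at most
\[
2\,\EE\sum_{a,b}\big(\|c_{ab}(Z_{00})\|^2+\|c_{ab}(Z_{01})\|^2\big).
\]
For fixed $Z$, Parseval's identity gives
\[
\sum_{a,b}\|c_{ab}(Z)\|^2=\frac1{4\pi^2}\iint|D_N(\lambda-\lambda')|^2\|\widehat p(\lambda)Z\widehat q(\lambda')^*\|^2d\lambda\,d\lambda' .
\]
Since $\EE\|Z_{ab}\|^2\le\EE\|\varepsilon_0\|^4$, it remains to check that $\int|D_N(\lambda-\lambda')|^2|\lambda'|^{-2y}d\lambda'\lesssim N|\lambda|^{-2y}$. On $|\lambda'|\ge|\lambda|/2$, use $\int|D_N|^2=2\pi N$. On the complement, use $|D_N(\lambda-\lambda')|^2\lesssim N/|\lambda|$.
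\end{proof}

The second lemma is a form of the classical theory of Fekete points. We include its short proof.

\begin{lemma}\label{le:fekete}
Let $K\subset\RR$ be compact with $d=\max K\in(\frac14,\frac12)$.
\begin{enumerate}
\item[(i)] For every $\kappa>0$ there is a finitely supported positive measure $\nu$ on $K$ such that $G\nu>1$ on $K$ and $G\nu(1-d)\le\omega(K)+\kappa$.
\item[(ii)] If $V<\infty$, then for each $q\ge2$ there are distinct points $x_1,\dots,x_q\in K$, depending on $q$, such that
\[
\max_i\sum_{j\ne i}G(x_i,x_j)\le qV\qquad\text{and}\qquad\lim_{q\to\infty}\frac1q\sum_jG(1-d,x_j)=V\omega(K).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $K$ is finite, then $V=\infty$, and a small multiple of counting measure proves (i). Otherwise, let $x_1,\dots,x_q\in K$ minimize $E_q\doteq\sum_{i\ne j}G(x_i,x_j)$, and let $\mu_q$ be their empirical distribution. By minimality,
\[
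U_i\doteq\sum_{j\ne i}G(x_i,x_j)=\min_{x\in K}\sum_{j\ne i}G(x,x_j).
\]
For $b>0$ we have $\iint\min\{G,b\}d\mu_qd\mu_q\le E_q/q^2+b/q$. So the weak limit of any convergent subsequence of $(\mu_q)$ has energy at most the lower limit of $E_q/q^2$ along that subsequence. In particular, $\liminf E_q/q^2\ge V$.

If $V<\infty$, integrating $\sum_{j\ne i}G(\cdot,x_j)$ against $\mu_K$ and using \eqref{eq:equil} gives $U_i\le qV$. Hence $E_q/q^2\to V$, and $\mu_q\to\mu_K$ weakly by uniqueness. This proves (ii).

For (i), choose $i$ with $U_i\ge E_q/q$, and let $\nu$ put mass $(1+1/q)/U_i$ at each $x_j$ with $j\ne i$. Then $G\nu>1$ on $K$, and
\[
G\nu(1-d)\le(1+1/q)\,\frac{q^2}{E_q}\,G\mu_q(1-d).
\]
If $V<\infty$, the right side tends to $\omega(K)$. If $V=\infty$, it tends to zero, because $G(1-d,\cdot)$ is bounded on $K$.
\end{proof}

The last lemma represents autocovariances as mixtures of powers, uniformly in the memory parameters.

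\begin{lemma}\label{le:mellin}
Let $d\in(0,\frac12)$, let $r\ge2$ be an integer, and let $\mathcal U\subset\{\Re z>0\}$ be an open set containing $[1-2d,\infty)$. For all $x,y\le d$ and $m\in\ZZ$ there is a complex measure $\mu$, supported in a fixed compact subset of $\mathcal U$ and of total variation $O((1+|m|)^r)$, such that
\[
\gamma_{x,y}(j+m)=\int j^{-z}\mu(dz)+O\big((1+|m|)^rj^{-r}\big),\qquad j\in\NN .
\]
The constants do not depend on $x$, $y$, $m$ or $j$.
\end{lemma}

\begin{proof}
First let $m=0$. If $x\le-r$, then $\gamma_{x,y}(j)\le\zeta(2-d)j^{-r}$, and we take $\mu=0$. For $x\in[-r,d]$, Mellin inversion of the beta integral gives
\[
\gamma_{x,y}(j)=\frac1{2\pi i}\int_{\Re z=1/2-d}\mathrm B(z,1-x-z)\,\zeta(2-x-y-z)\,j^{-z}dz .
\]
The poles to the right of the contour are among $1-x-y$ and the points of $1-x+\NN_0$, all of which lie in $[1-2d,\infty)$. Choose $b\in[r,r+1]$ at distance at least $\frac1{10}$ from them, and move the contour to $\Re z=b$. By Stirling's formula and \eqref{eq:zeta}, the new integral is $O(j^{-r})$. The residues crossed equal an integral over the boundary of the rectangle $[1-2d-\varrho,b]+i[-\varrho,\varrho]$. Here $\varrho>0$ is fixed so that $[1-2d-\varrho,2r+1]+i[-\varrho,\varrho]\subset\mathcal U$. On this boundary the coefficient of $j^{-z}$ is uniformly bounded, and this defines $\mu$.

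For general $m$ and $j\ge2|m|$, insert
\[
(j+m)^{-z}=\sum_{k<r}\binom{-z}km^kj^{-z-k}+O(|m|^rj^{-r})
\]
in the representation just obtained. This gives a measure with the required properties. For $j<2|m|$, both $\gamma_{x,y}(j+m)$ and the resulting main term are $O(|m|^rj^{-r})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Brown and Grabovsky(2024)]{BG24}
H.~J. Brown and Y.~Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

\bibitem[Characiejus and Ra\v{c}kauskas(2014)]{CR14}
V.~Characiejus and A.~Ra\v{c}kauskas. Operator self-similar processes and functional central limit theorems. \emph{Stochastic Process. Appl.}, 124, 2014.

\bibitem[Davis and Kahan(1970)]{DK70}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7, 1970.

\bibitem[Donoho and Liu(1991)]{DL91}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.

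\bibitem[D\"uker(2018)]{D18}
M.-C. D\"uker. Limit theorems for Hilbert space-valued linear processes under long range dependence. \emph{Stochastic Process. Appl.}, 128, 2018.

\bibitem[D\"uker et~al.(2026)]{DRZ26}
M.-C. D\"uker, M.~D. Ruiz-Medina and P.~Zoubouloglou. A Dobrushin--Major--Taqqu theorem for Hilbert space-valued random variables. arXiv:2611.06011, 2026.

\bibitem[D\"uker and Zoubouloglou(2025)]{DZ25}
M.-C. D\"uker and P.~Zoubouloglou. Scaling limits for sample autocovariance operators of Hilbert space-valued linear processes. arXiv:2506.17168, 2025.

\bibitem[Durand and Roueff(2024)]{DR24}
A.~Durand and F.~Roueff. Hilbert space-valued fractionally integrated autoregressive moving average processes with long memory operators. \emph{J. Statist. Plann. Inference}, 2024.

\bibitem[Fox and Taqqu(1986)]{FT86}
R.~Fox and M.~S. Taqqu. Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.}, 14, 1986.

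\bibitem[Giraitis and Surgailis(1990)]{GS90}
L.~Giraitis and D.~Surgailis. A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. \emph{Probab. Theory Related Fields}, 86, 1990.

\bibitem[Horv\'ath and Kokoszka(2008)]{HK08}
L.~Horv\'ath and P.~Kokoszka. Sample autocovariances of long-memory time series. \emph{Bernoulli}, 14, 2008.

\bibitem[Hosking(1996)]{Hos96}
J.~R.~M. Hosking. Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{J. Econometrics}, 73, 1996.

\bibitem[Hunt et~al.(1973)]{HMW73}
R.~Hunt, B.~Muckenhoupt and R.~Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. \emph{Trans. Amer. Math. Soc.}, 176, 1973.

\bibitem[Lepskii(1991)]{Lep91}
O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1991.

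\bibitem[Li et~al.(2020)]{LRS20}
D.~Li, P.~M. Robinson and H.~L. Shang. Long-range dependent curve time series. \emph{J. Amer. Statist. Assoc.}, 115, 2020.

\bibitem[Mas(2002)]{Mas02}
A.~Mas. Weak convergence for the covariance operators of a Hilbertian linear process. \emph{Stochastic Process. Appl.}, 99, 2002.

\bibitem[Moitra and Saks(2013)]{MS13}
A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{Proc. 54th IEEE Symposium on Foundations of Computer Science}, 2013.

\bibitem[Polyanskiy and Wu(2019)]{PW19}
Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Port and Stone(1978)]{PS78}
S.~C. Port and C.~J. Stone. \emph{Brownian Motion and Classical Potential Theory}. Academic Press, 1978.

\bibitem[Ruiz-Medina(2021)]{RM22}
M.~D. Ruiz-Medina. Spectral analysis of long range dependence functional time series. arXiv:1912.07086v7, 2021.

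\bibitem[Saff and Totik(1997)]{ST97}
E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem[Titchmarsh(1986)]{Tit86}
E.~C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Oxford University Press, second edition, 1986.

\bibitem[Trefethen(2020)]{Tre20}
L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 60, 2020.

\bibitem[Tsuji(1959)]{Tsu59}
M.~Tsuji. \emph{Potential Theory in Modern Function Theory}. Maruzen, 1959.

\end{thebibliography}

\end{document}
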